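# Instance-Optimal Confidence Intervals for Private Query Processing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private query answer cannot be instance-optimal, since on any given database it loses to a constant. We show that this obstacle disappears when the mechanism must return a confidence interval that is valid on all databases. For every real-valued query and every neighbor relation, we construct one ε-differentially private confidence interval whose root-mean-square length, on every database, is within an absolute constant of the best interval designed for that database alone. The competitor has the same privacy budget and confidence level. Instance optimality holds for every moment of order p > 1 and fails at p = 1, where the best ratio for answers in {0, …, N} is Θ(log² N).

We then give a polynomial-time version for every counting query in positive relational algebra over a finite domain, including COUNT DISTINCT over joins, at the cost of an arbitrarily small fraction of the budget. Under a standard complexity assumption, this cannot be extended to queries with negation.

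## 1 INTRODUCTION

Under differential privacy (DP), the accuracy of a query answer often depends on the data. Suppose an analyst asks how many parts are offered by suppliers in debt:

```
SELECT count(DISTINCT PartSupp.PK)
FROM Supplier, PartSupp
WHERE Supplier.SK = PartSupp.SK AND Supplier.Acctbal < 0;
```

On some databases no few tuples can move this count much, while on others a single supplier accounts for all of it. A noisy count does not tell the analyst which case she is in. She needs a *confidence interval (CI)* that is itself private and contains the true answer with probability 1 − β.

Sun, Dong, and Yi [20] posed this problem and built CIs for the exponential mechanism, the sparse vector technique, and smooth sensitivity. Each CI is measured against the guarantee of the mechanism it accompanies, and these guarantees can be incomparable, even for the median. This leaves the underlying question open: *how short can a private CI be on a given database, and can one mechanism achieve that length on all databases at once?*

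### 1.1 Our Contributions

Let $\mathrm{OPT}_p(D)$ be the smallest $L_p$ norm of the length that any private, correct CI achieves on the database $D$. The competitor may be tailored to $D$. For every query, we design a mechanism, CapCI, that is

1. ε-differentially private;
2. correct with probability 1 − β on every database; and
3. *instance-optimal*: its root-mean-square length is $O(\mathrm{OPT}_2(D))$ on every $D$.

The hidden constant does not depend on the query, its range, the database, ε, or β. The neighbor relation is arbitrary, so the theorem covers user-DP and node-DP, which [20] left open. We also determine $\mathrm{OPT}_2(D)$ up to an absolute constant. Table 1 lists the results.

**Table 1: Optimality ratios, for ε ≤ 1 and β ≤ 0.1.**

| Queries | Measure of length | Competitor's budget | Result |
|---|---|---|---|
| All | $L_p$, $p>1$ | ε | $O(p+(p-1)^{-2})$ (Corollary 4.5) |
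| All | Mean | $(1-\eta)\varepsilon$ | $O(\eta^{-3})$ (Theorem 4.6) |
| Range $\{0,\dots,N\}$ | Mean | ε | $\Theta(\log^2N)$ (Theorems 4.6, 4.7) |
| Median | $L_2$ | ε | $O(1)$, polynomial time (Section 4.2) |
| Positive relational algebra | $L_2$ | $(1-\eta)\varepsilon$ | $O(1)$ with a vanishing additive term, polynomial time (Theorem 5.2) |
| With negation | $L_2$ | Any constant | $O(1)$ is W[1]-hard (Theorem 5.3) |

Two techniques are needed. The first is a way to normalize weights without halving the privacy budget. A sharp change in the query at distance $k$ from $D$ forces a long interval with probability about $e^{-\varepsilon k}$. The exponential mechanism would produce it with probability about $e^{-\varepsilon k/2}$, which loses an unbounded factor.

The second is a linear program that approximates the effect of $k$ tuple changes within a factor $2^{k/t}$, for any constant $t$, and does so consistently across neighboring databases. It remains polynomial when $k$ is logarithmic, where enumeration is quasi-polynomial.

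These results are theoretical. The constants and the exponent of the running time are large, and we report no experiments.

### 1.2 Point Estimates and Intervals

For point estimates, instance optimality must be relaxed. Asi and Duchi [1, 2] compare against unbiased mechanisms or local minimax risks, and show that the inverse sensitivity mechanism is near-optimal. Durfee [7] refines that mechanism.

Dong and Yi [6] require the competitor to have small root-mean-square error throughout a neighborhood of $D$, and meet this benchmark efficiently for conjunctive queries without projection. They also show that no constant neighborhood radius suffices for the median, or for a join with projection like the one above. Our results cover both queries, because a constant output is not a correct CI.

In non-private statistics, Cai, Low, and Xia [4] attain a per-instance benchmark of our kind for shape-constrained regression. Our lower bound starts from the classical two-point argument for interval length [15].

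### 1.3 Other Related Work

Humphries et al. [13] improve the median CI of [20] by building it around a separately released estimate. Intervals for population parameters, such as those of [18], also account for sampling error and are a different problem. Exact universal optimality holds for a single count [11] but fails for slightly more general queries [3]. Shifted inverse [10] and black-box privacy wrappers [14] bound the error by the effect of deleting data, but that bound is itself private.

Our ladders are an interval form of the ladder functions of Zhang et al. [21], which build on smooth sensitivity [17]; see also [2, 7]. Measuring the distance to instability comes from propose-test-release [8]. Theorem 4.7 applies a packing argument [12] at many scales. The linear program combines variables in the style of Sherali and Adams [19] with the standard bounded search tree and tensor power arguments.

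## 2 PRELIMINARIES

### 2.1 Notation

Let $\mathcal D$ be a set of databases with a symmetric neighbor relation $\sim$ and shortest-path distance $d$. We assume that $\mathcal D$ is connected, since components can be treated separately. A query is a function $Q:\mathcal D\to\mathbb R$.

We write $[N]=\{0,\dots,N\}$, $|I|$ for the length of an interval, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Throughout, $0<\varepsilon\le1$ and $0<\beta\le1/10$. Logarithms are natural and hidden constants are absolute unless stated otherwise. Our running-time upper bounds charge unit cost for exact real operations and uniform samples.

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is *ε-DP* [9] if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]$ for all events $E$ and all $D\sim D'$. For databases at distance $k$, the factor becomes $e^{\varepsilon k}$ (*group privacy*).

**Definition 2.1.** An *(ε, β)-CI* for $Q$ is an ε-DP mechanism that returns a closed interval, possibly unbounded, with $\Pr[Q(D)\in\mathcal M(D)]\ge1-\beta$ for every $D$. Define
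$$\mathrm{len}_p(\mathcal M,D)=\big\||\mathcal M(D)|\big\|_p,\qquad \mathrm{OPT}_p(D)=\inf_{\mathcal M}\mathrm{len}_p(\mathcal M,D),$$
where the infimum is over all (ε, β)-CIs.

### 2.3 Ladders

**Definition 2.2.** A *ladder* is a family of closed intervals $J_k(D)$, $k\ge0$, such that $J_0(D)=\{Q(D)\}$ and $J_k(D)\subseteq J_{k+1}(D')$ whenever $d(D,D')\le1$.

In the *exact ladder*, $J_k(D)$ is the smallest closed interval containing $Q(D')$ for all $D'$ within distance $k$ of $D$. Denote its length by $\omega_k(D)$.

Let $s=\lfloor\varepsilon^{-1}\log\frac1{3\beta}\rfloor$. Since $\log(10/3)>1.2$,
$$s\ge1,\qquad \varepsilon s\ge0.6,\qquad 1/9\le\beta e^{\varepsilon s}\le1/3.\tag{1}$$
Let $G$ be geometric, with $\Pr[G\ge k]=e^{-\varepsilon k}$ for integers $k\ge0$. The quantity that characterizes $\mathrm{OPT}_p(D)$ is
$$\Phi_p(D)=\|\omega_{s+G}(D)\|_p.$$
For a different budget $\varepsilon_0$, we write $s_0$, $G_0$, $\Phi_p^{\varepsilon_0}$, and $\mathrm{OPT}_p^{\varepsilon_0}$.

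## 3 INSTANCE-SPECIFIC LOWER BOUND

**Theorem 3.1.** *For any query, any $p\ge1$, and any $D$, we have $\Phi_p(D)\le18p\cdot\mathrm{OPT}_p(D)$.*

*Proof.* Let $\mathcal M$ be an (ε, β)-CI. Consider $D',D''$ with $d(D,D')\le k$ and $d(D',D'')\le s$. The interval $\mathcal M(D')$ misses $Q(D')$ with probability at most β. By group privacy, it misses $Q(D'')$ with probability at most $\beta e^{\varepsilon s}\le1/3$. So it contains both with probability at least $1/2$, and group privacy gives
$$\Pr\big[|\mathcal M(D)|\ge|Q(D')-Q(D'')|\big]\ge e^{-\varepsilon k}/2.\tag{2}$$

Let $\tau_k$ be the supremum of $|Q(D')-Q(D'')|$ over these pairs. For $x\ge0$, apply (2) to the first $k$ with $\tau_k>x$, if there is one. This shows $\Pr[|\mathcal M(D)|>x]\ge\frac12\Pr[\tau_G>x]$, so $\|\tau_G\|_p\le2\,\mathrm{len}_p(\mathcal M,D)$.

Splitting a shortest path after $k$ steps gives $\omega_{s+k}(D)\le\omega_k(D)+2\tau_k$. In particular, $\omega_s(D)\le2\tau_0$. Put $f_k=\min(\omega_k(D),B)$ for a finite $B$. Separating the events $G<s$ and $G\ge s$, and using memorylessness,
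$$\|f_{s+G}\|_p\le\|f_G\|_p+2\|\tau_G\|_p\le2\tau_0+e^{-\varepsilon s/p}\|f_{s+G}\|_p+2\|\tau_G\|_p.$$
By (1), $1-e^{-\varepsilon s/p}\ge0.45/p$. Since $\tau_0\le\|\tau_G\|_p$, we obtain $\|f_{s+G}\|_p\le9p\|\tau_G\|_p$. Let $B\to\infty$. □

*Remark.* Approximate DP helps the competitor little when δ is small. For an (ε, δ)-DP mechanism, the quantity $\Pr[\mathcal M(D)\in E]+\delta/(e^\varepsilon-1)$ changes by a factor of at most $e^\varepsilon$ between neighbors. If $\delta\le\varepsilon\beta/5$, then (2) holds with $\delta/\varepsilon$ subtracted from its right side. For answers in $[0,N]$, the proof then gives $\Phi_2(D)=O\big(\mathrm{len}_2(\mathcal M,D)+N\sqrt{\delta/\varepsilon}\big)$.

## 4 CAPPED EXPONENTIAL MECHANISM

Call a nonnegative function $w$ on $\mathcal D$ *smooth* if $w(D)\le e^\varepsilon w(D')$ for all $D\sim D'$. Sampling in proportion to smooth weights, as the exponential mechanism [16] does, guarantees only 2ε-DP because the normalizer also changes.

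We let the normalizer act only on the heavy outcomes, and flatten their weights to make room for it. The light outcomes keep the full rate. Fix the constants
$$\theta=2000^{-8},\qquad K=5\theta^{-3/4}.$$

**Lemma 4.1.** *Let $w_v:\mathcal D\to[0,1]$ be countably many smooth functions. Suppose that for every $D$, some $w_v(D)$ equals 1, the sum $\sum_vw_v(D)$ is finite, and*
$$\sum_{v:\,w_v(D)<\theta}\min\{Kw_v(D),\,w_v(D)^{1/4}\}\le1/3.\tag{3}$$
*Then there is a unique $\lambda(D)\in(0,1]$ for which the numbers*
$$P_v(D)=\min\{Kw_v(D),\ \lambda(D)\,w_v(D)^{1/4}\}$$
*sum to 1. Sampling $v$ from $P(D)$ is ε-DP.*

*Proof.* Let $Z_D(\lambda)=\sum_v\min\{Kw_v(D),\lambda w_v(D)^{1/4}\}$. This function is continuous and nondecreasing, with $Z_D(0)=0$. The outcome of weight 1 makes it strictly increasing on $[0,K]$ and ensures $Z_D(1)\ge1$. Hence $\lambda=\lambda(D)$ exists and is unique.

A term with $w_v(D)\ge\theta$ is linear on $[0,5]$, since $Kw_v\ge5w_v^{1/4}$. By (3), these terms contribute at least $2/3$ to $Z_D(\lambda)$. For $\mu=e^{3\varepsilon/2}<5$, it follows that
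$$Z_D(\mu\lambda)\ge1+\tfrac23(\mu-1)\ge\mu^{2/3}=e^\varepsilon.$$
For $D'\sim D$, smoothness now gives
$$Z_{D'}(e^{3\varepsilon/4}\lambda)\ge\sum_v\min\{e^{-\varepsilon}Kw_v(D),\,e^{\varepsilon/2}\lambda w_v(D)^{1/4}\}=e^{-\varepsilon}Z_D(\mu\lambda)\ge1.$$
Thus $\lambda(D')\le e^{3\varepsilon/4}\lambda$. Both arguments of the minimum defining $P_v$ grow by a factor of at most $e^\varepsilon$, so $P_v(D')\le e^\varepsilon P_v(D)$. □

### 4.1 Private CI for General Queries

Fix a ladder $J$ and an exponent $\kappa\in(1,3/2]$. Set
$$\ell_k(D)=|J_k(D)|,\qquad R(D)=\sup_ke^{-\varepsilon k/\kappa}\ell_k(D),\qquad b=\frac{(\kappa-1)\beta}{240K}.$$
The function $R$ is smooth. If it is zero or infinite on one database, it is so on all of them, and we return $\{Q(D)\}$ or $\mathbb R$, respectively. Assume from now on that $0<R<\infty$.

A *candidate* is a pair $v=(c,r)$ with radius $r\in\{2^i:i\in\mathbb Z\}$ and center $c\in r\mathbb Z$. Write $I_v(x)=[c-xr,c+xr]$. For an interval $I$, define its *depth*
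$$\sigma_D(I)=\begin{cases}\sup\{k:J_k(D)\subseteq I\},&Q(D)\in I,\\-\inf\{k:J_k(D)\cap I\ne\emptyset\},&Q(D)\notin I,\end{cases}$$
which may be $\pm\infty$. We use two scores:
$$S_v(D)=b\inf_{x\in\{2,4,8,\dots\}}\frac{e^{\varepsilon\sigma_D(I_v(x))}}{x^\kappa},\qquad T_r(D)=\frac5b\sup_{k:\,\ell_k(D)>r}e^{-\varepsilon k}\Big(\frac{\ell_k(D)}r\Big)^\kappa,$$
where an empty supremum is 0. The score $S_v$ is small when $v$ is misplaced or too short. The score $T_{r/2}$ is small when radius $r$ is longer than necessary.

> **Algorithm 1: CapCI.**
> **Input:** $\varepsilon,\beta,\kappa$, ladder $J$, database $D$
> 1. For each candidate $v=(c,r)$, set $w_v\leftarrow\min\{1,S_v(D),T_{r/2}(D)\}$.
> 2. Find λ with $\sum_v\min\{Kw_v,\lambda w_v^{1/4}\}=1$.
> 3. Draw $v$ with probability $\min\{Kw_v,\lambda w_v^{1/4}\}$.
> 4. **return** $I_v(4)$.

Call $v$ *near* if $|c-Q(D)|\le4r$, and *far* otherwise. We omit $D$ when it is fixed.

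**Lemma 4.2.** *The weights are smooth. For every $D$:*

*(a) some candidate has weight 1;*

*(b) $\sum_{v\text{ near}}w_v^{1/8}\le400$;*

*(c) $K\sum_{v\text{ far}}w_v\le\beta$.*

*Proof.* For $k\ge0$, we have $\sigma_D(I)\ge k$ exactly when $J_k(D)\subseteq I$, and $\sigma_D(I)\ge-k$ exactly when $J_k(D)$ meets $I$. The ladder property therefore gives $\sigma_{D'}(I)\ge\sigma_D(I)-1$ for $D'\sim D$, so $S_v$ is smooth. So is $T_r$, because $\ell_k(D)\le\ell_{k+1}(D')$. A minimum of smooth functions is smooth.

We will use the following bound twice. If $J_k$ has a point at distance $\rho>2r$ from $c$, then
$$S_v\le b\,e^{\varepsilon k}(2r/\rho)^\kappa.\tag{4}$$
To see this, take the largest power of two $x$ with $xr<\rho$. Then $x\ge2$, $x\ge\rho/(2r)$, and $\sigma_D(I_v(x))<k$.

(a) We have $T_{r/2}\ge2T_r$. Also, $T_r\to0$ as $r\to\infty$, and $T_r\to\infty$ as $r\to0$. Let $r^*$ be the smallest radius with $T_{r^*}\le1$, so that $T_{r^*/2}>1$. Choose $v=(c,r^*)$ with $|c-Q(D)|\le r^*/2$.

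Consider any $x\ge2$ for which $\sigma=\sigma_D(I_v(x))$ is finite. The interval $J_{\sigma+1}$ contains $Q(D)$ and a point outside $I_v(x)$, so $\ell_{\sigma+1}>\frac34xr^*>r^*$. From $T_{r^*}\le1$ we get
$$b\,e^{\varepsilon\sigma}x^{-\kappa}\ge5e^{-\varepsilon}(3/4)^\kappa>1.$$
Thus $S_v\ge1$ and $w_v=1$.

(b) There are at most nine near candidates of radius $r=2^ir^*$. If $i\ge1$, then $w_v\le T_{r/2}\le2^{1-i}$.

Suppose $i\le-3$. Every $J_k$ with $\ell_k>4r$ has a point at distance at least $\ell_k/2>2r$ from $c$. By (4), $S_v\le5/T_{4r}$, and $T_{4r}\ge2^{|i|-3}T_{r^*/2}>2^{|i|-3}$.

Hence $w_v\le40\cdot2^{-|i|}$ for all $i$. The sum is at most $9\cdot40^{1/8}\sum_{i\in\mathbb Z}2^{-|i|/8}<400$.

(c) Let $\Delta=|c-Q(D)|>4r$. Every $J_k$ has a point at distance at least $\max(\Delta,\ell_k/2)$ from $c$. Taking the infimum of (4) over $k$ gives
$$S_v\le b\,(4r/R)^\kappa.\tag{5}$$
Next, let $x\ge2$ be the power of two in $(\Delta/(4r),\Delta/(2r)]$. If $J_k$ meets $I_v(x)$, then $\ell_k\ge\Delta/2$, and so $e^{-\varepsilon k}\le(2R/\Delta)^\kappa$. Therefore
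$$S_v\le b\,(2R/\Delta)^\kappa x^{-\kappa}\le b\,(8rR/\Delta^2)^\kappa.\tag{6}$$

For a fixed radius $r$ and any $\Delta_0\ge r$, comparison with an integral shows
$$\sum_{c:\,\Delta>\Delta_0}(\Delta_0/\Delta)^{2\kappa}\le2(1+\Delta_0/r)\le4\Delta_0/r.$$
If $r\le R$, apply (5) to the at most $3R/r$ far centers with $\Delta\le R$, and (6) with $\Delta_0=R$ to the others. Their total weight is at most $116\,b\,(r/R)^{\kappa-1}$. If $r>R$, then (6) with $\Delta_0=4r$ gives a total of at most $8bR/r$. Summing over radii,
$$\sum_{v\text{ far}}w_v\le\frac{116\,b}{1-2^{1-\kappa}}+16b\le\frac{240\,b}{\kappa-1}=\frac\beta K.\qquad\square$$

Let $W=\ell_{s+G}(D)$, and define the nondecreasing function $g_r(y)=(2y/r)^\kappa\,\mathbf 1[2y>r]$.

**Lemma 4.3.** *The candidates of radius $r$ have total weight $O\big(\mathbb E\,g_r(W)/(\kappa-1)\big)$.*

*Proof.* Let $\pi_k=\Pr[s+G\ge k]=\min\{1,e^{-\varepsilon(k-s)}\}$, and let $\Gamma=45\beta/b$. Then $1\le\Gamma=O(1/(\kappa-1))$. By (1),
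$$T_{r/2}\le\Gamma\sup_ke^{-\varepsilon(k-s)}g_r(\ell_k).$$
Each value of $g_r$ is either 0 or greater than 1. Hence each of the at most nine near candidates has weight at most
$$\min\{1,T_{r/2}\}\le\Gamma\sup_k\pi_kg_r(\ell_k)\le\Gamma\,\mathbb E\,g_r(W).$$

For a far candidate, let $j$ be the first index for which $J_j$ meets $I_v(2)$. If there is none, then $w_v=0$. Otherwise,
$$w_v\le S_v\le e^{-\varepsilon j}\le\pi_j=\Pr[J_{s+G}\text{ meets }I_v(2)].$$
This event implies $W>2r$, and it occurs for at most $W/r+5\le2g_r(W)$ centers at once. The far weights thus sum to at most $2\,\mathbb E\,g_r(W)$. □

**Theorem 4.4.** *Given any ladder and any $\kappa\in(1,3/2]$, CapCI is an (ε, β)-CI. If $p>1$ and $\kappa=\min\{3/2,(1+p)/2\}$, then on every $D$,*
$$\mathrm{len}_p(\mathrm{CapCI},D)=O\big(1+(p-1)^{-2}\big)\cdot\|\ell_{s+G}(D)\|_p.$$

*Proof.* The case $R=0$ is trivial. So is $R=\infty$, since $\|W\|_p\ge R$ when $p\ge\kappa$.

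For privacy, Lemma 4.2 shows that the weights are summable and bounds the left side of (3) by $400\,\theta^{1/8}+\beta\le0.3$. So Lemma 4.1 applies.

For correctness, the output misses $Q(D)$ only if $v$ is far. Since $P_v\le Kw_v$, this has probability at most β.

For utility, a candidate of radius $r$ gives length $8r$, and
$$\sum_r(8r)^pg_r(W)=8^p(2W)^\kappa\sum_{r<2W}r^{p-\kappa}\le\frac{(16W)^p}{1-2^{\kappa-p}}.$$
Combine this with Lemma 4.3 and $P_v\le Kw_v$, and take $p$-th roots. □

Using the exact ladder together with Theorem 3.1 gives the main result.

**Corollary 4.5 (Instance optimality).** *For any query and any $p>1$, there is an (ε, β)-CI $\mathcal M$ such that for every $D$,*
$$\mathrm{len}_p(\mathcal M,D)=O\big(p+(p-1)^{-2}\big)\cdot\mathrm{OPT}_p(D).$$
*One mechanism serves all $p\ge2$. Moreover, $\mathrm{OPT}_2(D)=\Theta(\Phi_2(D))$.*

In particular, a CI of finite root-mean-square length exists exactly when $\Phi_2$ is finite. This excludes, for example, user-DP counts in which one user's contribution is unbounded.

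### 4.2 Private CI for Median

We first make CapCI finite for any query with answers in $[N]$, $N\ge2$, and any ladder contained in $[0,N]$. The *finite version* makes three changes:

1. It keeps only the $O(N)$ candidates with $1/16\le r\le2N$ and $0\le c\le N+r$.
2. For $r=1/16$, it omits $T_{r/2}$ from the weight.
3. For $r=1/16$, it returns the integer nearest to $c$, as an interval of length 0.

In Lemma 4.2, take $r^*$ to be the smallest *kept* radius with $T_{r^*}\le1$. It exists because $T_r=0$ for $r\ge N$. The inequality $T_{r^*/2}>1$ is then needed only when $r^*>1/16$, where it still holds. Part (c) uses only $S_v$ and is unaffected. A near candidate of radius $1/16$ returns exactly $Q(D)$, and Lemma 4.3 holds for all larger radii. Hence Theorem 4.4 holds for the finite version.

Now consider the median of $x_1\le\dots\le x_n$ in $[N]$, where neighbors differ by one replacement. The exact ladder is
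$$J_k=[x_{\lceil n/2\rceil-k},\,x_{\lceil n/2\rceil+k}],$$
with $x_i=0$ for $i<1$ and $x_i=N$ for $i>n$. For each radius, only $O(\log N)$ values of $x$ matter in $S_v$, since larger ones have infinite depth. For each such value, the depth changes only when $c\pm xr$ crosses one of $O(n)$ ladder endpoints. The candidates therefore form $O(n\log^2N)$ runs of equal weight, and CapCI runs in $\mathrm{poly}(n,\log N)$ time.

*Remark.* The gain over earlier CIs can be polynomial in $N$. Fix ε and β, let $N$ be even, and set $k=s+\lceil2\varepsilon^{-1}\log N\rceil$. Let the middle $2k+1$ elements equal $N/2$, with the rest split evenly between 0 and $N$. Then $\Phi_2\le1$, so CapCI has root-mean-square length $O(1)$. The smooth sensitivity CI of [20] uses a smoothing parameter below $\varepsilon/16$, and its root-mean-square length is $\Omega(N^{7/8})$.

### 4.3 Expected Length

**Theorem 4.6.** *(a) For any query and any $\eta\in(0,1/2]$, there is an (ε, β)-CI with expected length $O(\eta^{-3})\cdot\mathrm{OPT}_1^{(1-\eta)\varepsilon}(D)$ on every $D$.*

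*(b) For any query with answers in $[N]$, $N\ge2$, there is an (ε, β)-CI with expected length $O(\log^2N)\cdot\mathrm{OPT}_1(D)$ on every $D$.*

*Proof.* Both parts use the exact ladder.

(a) Let $\varepsilon_0=(1-\eta)\varepsilon$ and $p=1+\eta/2$. Since $s_0\ge s$, we have $\omega_{s+k}\le e^{\varepsilon_0k}\Phi_1^{\varepsilon_0}$. Since $p\varepsilon_0\le(1-\eta/2)\varepsilon$,
$$\mathbb E\,e^{p\varepsilon_0G}\le\frac{1-e^{-\varepsilon}}{1-e^{-\eta\varepsilon/2}}\le\frac2\eta.$$
Thus $\Phi_p\le(2/\eta)\Phi_1^{\varepsilon_0}$. Apply Theorems 4.4 and 3.1, using $\mathrm{len}_1\le\mathrm{len}_p$.

(b) Run the finite version with $\kappa=1+1/\log_2(2N)$. For $r\ge1/8$, we have $r\,g_r(W)\le2W(16N)^{\kappa-1}=O(W)$. By Lemma 4.3, each of the $O(\log N)$ radii contributes $O(\log N)\cdot\Phi_1$ to the expected length. Apply Theorem 3.1. □

### 4.4 Private CI for Mode: Lower Bound

Both logarithms in Theorem 4.6(b) are necessary. Let a database be a finite multiset over $\{1,\dots,N\}$, with neighbors differing by one insertion or deletion. Let $Q$ return the most frequent element, breaking ties toward the smallest, with $Q(\emptyset)=0$.

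**Theorem 4.7.** *Let $N\ge16$. For every (ε, β)-CI $\mathcal M$ for the mode, there is a $D$ with $\mathrm{OPT}_1(D)\le1$ and $\mathrm{len}_1(\mathcal M,D)=\Omega(\log^2N)$.*

*Proof.* Let $D_{y,j}$ consist of $j$ copies of $y$, and let $n=\lceil\varepsilon^{-1}\log(N/\beta)\rceil$.

We first tailor a CI to $D_{y,n}$. On an input at distance $t$ from $D_{y,n}$, return $[0,N]$ with probability $e^{\varepsilon(t-n)}/(\beta+e^{\varepsilon(t-n)})$, and $\{y\}$ otherwise. Both probabilities are smooth. If $t<n$, the mode is $y$. If $t\ge n$, the full range is returned with probability at least $1-\beta$. So this is an (ε, β)-CI, and $\mathrm{OPT}_1(D_{y,n})\le Ne^{-\varepsilon n}/\beta\le1$.

Now consider $\mathcal M$. For $i\ge1$, let $\mu_i$ be the probability that $\mathcal M(\emptyset)$ misses 0 and has length in $(2^{i-1},2^i]$. Define $\mu_0$ likewise for lengths in $[0,1]$. Correctness gives $\sum_i\mu_i\le\beta$, so the numbers $a_h=\sum_{i\le h}2^{i-h}\mu_i$ sum to at most $2\beta$.

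Let $H=\lfloor\frac14\log_2N\rfloor$. At least $H/2$ of the integers $h\in(H,2H]$ satisfy $a_h\le4\beta/H$. Fix one of them, and let $Y$ be a uniform integer in $(N/2,N]$. An interval that contains $Y$ and has length at most $2^h\le\sqrt N$ misses 0. An interval of length at most $2^i$ contains at most $2^{i+1}$ integers. Hence
$$\Pr\big[Y\in\mathcal M(\emptyset),\ |\mathcal M(\emptyset)|\le2^h\big]\le\frac{4\cdot2^ha_h}N\le\frac{16\cdot2^h\beta}{NH}.$$

Let $j$ be the largest integer with $e^{\varepsilon j}\le NH/(32\cdot2^h\beta)$. Then $0\le j\le n$. By group privacy, applied for each value of $Y$, the corresponding event on $D_{Y,j}$ has probability at most $1/2$. Correctness then forces $\Pr[|\mathcal M(D_{Y,j})|>2^h]\ge2/5$. A second use of group privacy gives
$$\Pr\big[|\mathcal M(D_{Y,n})|>2^h\big]\ge\tfrac25e^{-\varepsilon(n-j)}\ge\frac{H}{80e^2\,2^h}.$$
Finally, $\mathbb E|\mathcal M(D_{Y,n})|\ge\sum_h2^{h-1}\Pr[|\mathcal M(D_{Y,n})|>2^h]=\Omega(H^2)$. Some value of $Y$ attains this bound. □

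## 5 POSITIVE RELATIONAL QUERIES

Let $\mathcal U$ be a public finite set of possible private tuples. A database is a subset of $\mathcal U$, and neighbors differ by one insertion or deletion. Let $A$ be a public set of $N\ge2$ possible results. Each $a\in A$ has a public list of *witnesses*, which are subsets of $\mathcal U$ of size at most $m$. We have $a\in q(D)$ exactly when $D$ contains a witness of $a$, and the query is $Q(D)=|q(D)|$. Let $n\ge\max(|\mathcal U|,N)$ be the size of this description.

Every fixed query built from selections, projections, joins (including self-joins), and unions has this form. A witness is the set of private tuples used in one derivation of a result. Then $m$ is a constant, and $n$ is polynomial in the size of the attribute domain.

CapCI needs a ladder up to $k=\Theta(\log n)$, where enumeration takes $n^{\Theta(\log n)}$ time. Projection is the difficulty: a result disappears only when *all* of its witnesses are broken, so it can depend jointly on arbitrarily many tuples.

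### 5.1 A Linear Program for the Ladder

Say that $X\subseteq\mathcal U$ *unsettles* $a$ in $D$ if $a\in q(D\cup X)\setminus q(D\setminus X)$. Any superset of such an $X$ also unsettles $a$. Let $F_k(D)$ be the largest number of results unsettled by a set of size at most $k$. Then
$$|Q(D')-Q(D)|\le F_k(D)\le\omega_k(D)\quad\text{whenever }d(D,D')\le k.\tag{7}$$
For the first inequality, take $X=D\triangle D'$ and note that both databases lie between $D\setminus X$ and $D\cup X$. For the second, $X$ unsettles exactly $Q(D\cup X)-Q(D\setminus X)$ results.

Fix an integer $t\ge1$. For $\mathbf a\in A^t$, let $\mathcal C_k(\mathbf a)$ consist of the inclusion-minimal sets that unsettle every entry of $\mathbf a$ and have size at most $k$. Introduce nonnegative variables $z_{\mathbf a,X}$ for $X\in\mathcal C_k(\mathbf a)$, and $y_Y$ for $Y\subseteq\mathcal U$. Let $\Lambda_k(D)$ be the value of
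$$\begin{aligned}\text{maximize}\quad&\sum_{\mathbf a,X}z_{\mathbf a,X}\\ \text{subject to}\quad&\sum_{X\supseteq Y}z_{\mathbf a,X}\le y_Y\quad\text{for all }\mathbf a,Y,\\&\sum_Yy_Y\le2^k.\end{aligned}$$
The intended solution guesses a set of $k$ tuples and pays once for each of its subsets. Paying for all subsets keeps the program consistent when a minimal set shrinks in a neighboring database. Put $\widetilde F_k=\Lambda_k^{1/t}$.

**Lemma 5.1.** *For all $D$ and $k$:*

*(a) $F_k(D)\le\widetilde F_k(D)\le2^{k/t}F_k(D)$;*

*(b) $\widetilde F_k(D)\le\widetilde F_{k+1}(D')$ whenever $d(D,D')\le1$;*

*(c) $\Lambda_k(D)$ can be computed in time $n^{O(t)}(2m)^{O(k)}$.*

*Proof.* (a) Let $X^*$ attain $F_k$. Set $y_Y=1$ for all $Y\subseteq X^*$. For each of the $F_k^t$ tuples $\mathbf a$ whose entries $X^*$ unsettles, set $z_{\mathbf a,X}=1$ for one minimal $X\subseteq X^*$. With all other variables zero, this is feasible and has value $F_k^t$.

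Conversely, every feasible solution has $z_{\mathbf a,X}\le y_X$. Each $X$ belongs to $\mathcal C_k(\mathbf a)$ for at most $F_k^t$ tuples $\mathbf a$. So the value is at most $2^kF_k^t$.

(b) If $D'=D$, every feasible solution remains feasible. Otherwise let $D'=D\triangle\{e\}$, and take a feasible $(y,z)$ for $(D,k)$. If $X$ unsettles $a$ in $D$, then $X\cup\{e\}$ unsettles $a$ in $D'$, by monotonicity of $q$.

For each pair $(\mathbf a,X)$, choose a minimal $X'\subseteq X\cup\{e\}$ that unsettles every entry of $\mathbf a$ in $D'$, and move the mass $z_{\mathbf a,X}$ to $(\mathbf a,X')$. Call the result $z'$, and set $y'_Y=y_{Y\setminus\{e\}}$. The objective is unchanged, and $\sum_Yy'_Y\le2^{k+1}$. Since $Y\subseteq X'$ implies $Y\setminus\{e\}\subseteq X$,
$$\sum_{X'\supseteq Y}z'_{\mathbf a,X'}\le\sum_{X\supseteq Y\setminus\{e\}}z_{\mathbf a,X}\le y'_Y.$$
So $(y',z')$ is feasible for $(D',k+1)$.

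(c) A set unsettles $a$ exactly when it contains $B\setminus D$ for some witness $B$ of $a$, and meets every witness of $a$ that lies inside $D$.

To list $\mathcal C_k(\mathbf a)$, choose one witness for each entry, in at most $n^t$ ways, and start with their tuples outside $D$. While the current set has fewer than $k$ elements and misses some entry's witness lying inside $D$, branch on the at most $m$ tuples of that witness. For any $X\in\mathcal C_k(\mathbf a)$, some sequence of choices stays within $X$, and by minimality it ends at $X$. We can thus list $\mathcal C_k(\mathbf a)$ by filtering at most $n^tm^k$ leaves. Minimality is checked by single deletions.

Only sets $Y$ contained in a listed $X$ need a variable or a constraint. The program therefore has size $n^{O(t)}(2m)^{O(k)}$, and linear programming takes polynomial time. □

### 5.2 Private CI for Positive Queries

**Theorem 5.2.** *Fix $m$, ε, β, and $\eta\in(0,1/2]$. There is an (ε, β)-CI $\mathcal M$ for $Q(D)=|q(D)|$ that runs in $\mathrm{poly}(n)$ time and satisfies, on every $D$,*
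$$\mathrm{len}_2(\mathcal M,D)=O\big(\mathrm{OPT}_2^{(1-\eta)\varepsilon}(D)+1/n\big).$$
*The hidden constant is absolute. The degree of the polynomial depends on the fixed parameters.*

*Proof.* Let $\gamma=\min\{\eta\varepsilon/2,1/s\}$ and $t=\lceil2/\gamma\rceil$. Choose a constant $k_0$ such that $2k\le e^{\gamma k/2}$ for all $k>k_0$. Let $k_1=\max\{k_0,\,s+\lceil4\varepsilon^{-1}\log n\rceil\}$ and $h_k(D)=\sum_{j=1}^k\widetilde F_j(D)$. Define
$$J_k(D)=\begin{cases}\text{the exact ladder interval},&k\le k_0,\\ [Q(D)-h_k(D),\,Q(D)+h_k(D)]\cap[0,N],&k_0<k\le k_1,\\ [0,N],&k>k_1.\end{cases}$$

We check that this is a ladder. If $d(D,D')\le1$, then (7) and Lemma 5.1 give
$$|Q(D)-Q(D')|+h_k(D)\le\widetilde F_1(D')+\sum_{j=2}^{k+1}\widetilde F_j(D')=h_{k+1}(D').$$
This proves the required inclusions in the middle range. By (7), every $J_k$ contains the exact interval, which handles the step from $k_0$ to $k_0+1$. The remaining inclusions are immediate.

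The first range is computed by enumeration in $n^{O(k_0)}$ time. The second takes polynomial time by Lemma 5.1(c), since $k_1=O(\log n)$. The ladder is constant afterwards, so the finite version of CapCI runs in polynomial time. It is private and correct by Theorem 4.4.

For utility, we have $\ell_k\le e^{\gamma k}\omega_k$ for all $k\le k_1$. In the middle range this follows from $\ell_k\le2k\,2^{k/t}\omega_k$. Let $\varepsilon_0=(1-\eta)\varepsilon\le\varepsilon-2\gamma$. Then
$$\begin{aligned}\mathbb E\,\ell_{s+G}^2&\le e^{2\gamma s}\sum_{k\ge0}(1-e^{-\varepsilon})\,e^{-(\varepsilon-2\gamma)k}\,\omega_{s+k}^2+N^2\Pr[s+G>k_1]\\&\le2e^2\big(\Phi_2^{\varepsilon_0}\big)^2+n^{-2}.\end{aligned}$$
The last step uses $s\le s_0$ and $1-e^{-\varepsilon}\le2(1-e^{-\varepsilon_0})$. Theorems 4.4 and 3.1 complete the proof. □

### 5.3 Queries with Negation: Lower Bound

Consider counting the results of the following query, where all four relations are private:
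$$q(z)=\mathrm{Out}(z)\wedge\forall x\,\big(\mathrm{Node}(x)\to\exists y\,(\mathrm{Adj}(x,y)\wedge\mathrm{Pick}(y))\big).$$
We use a result of Chen and Lin [5]: for every constant $c\ge1$, it is W[1]-hard, with parameter $k$, to distinguish graphs that have a dominating set of size at most $k$ from graphs that have none of size at most $ck$.

**Theorem 5.3.** *Fix $0<\varepsilon_0\le\varepsilon$, β, and $C$. Suppose this query has an (ε, β)-CI $\mathcal M$ that runs in probabilistic polynomial time in the domain size and satisfies $\mathrm{len}_2(\mathcal M,D)\le C(\mathrm{OPT}_2^{\varepsilon_0}(D)+1)$ for all $D$. Then every problem in W[1] has a bounded-error randomized fixed-parameter algorithm.*

*Proof.* Hidden constants in this proof depend on the fixed parameters. Let $c=\lceil2\varepsilon/\varepsilon_0\rceil$. Given a nonempty graph and $k$, build $D$ as follows. Node holds $ck+1$ copies of each vertex. Adj links each copy of a vertex $u$ to the vertices in the closed neighborhood of $u$. Pick is empty, and Out holds $B=3^{ck}$ tuples.

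Suppose there is a dominating set of size at most $k$. Inserting its vertices into Pick one at a time makes the count jump from 0 to $B$ within $k$ steps. By (2), $\Pr[|\mathcal M(D)|\ge B]\ge e^{-\varepsilon k}/2$.

Suppose instead that there is none of size at most $ck$. After any $ck$ changes, some vertex is not dominated by Pick in the original graph. One of its copies has had no Node or Adj tuple changed, so the count is still 0. Thus $\omega_j=0$ for $j\le ck$, while $\omega_j\le B+j$ for every $j$. It follows that
$$\big(\Phi_2^{\varepsilon_0}\big)^2=O(B^2e^{-\varepsilon_0ck})=O(B^2e^{-2\varepsilon k}).$$
By Corollary 4.5 and Markov's inequality, $\Pr[|\mathcal M(D)|\ge B]=O(e^{-2\varepsilon k})$. This is at most $e^{-\varepsilon k}/4$ once $k$ exceeds a constant.

Therefore $O(e^{\varepsilon k})$ independent runs of $\mathcal M$ distinguish the two cases with bounded error. Smaller $k$ are handled by enumeration. The total time is $2^{O(k)}$ times a polynomial in the size of the graph. □

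## 6 CONCLUSION AND FUTURE WORK

Every real-valued query has a private confidence interval that is instance-optimal in root-mean-square length, and the optimal length on $D$ is $\Theta(\Phi_2(D))$. With a small slack in the budget, the same benchmark is attainable in polynomial time for counting queries in positive relational algebra.

Three questions remain. First, a usable system needs far smaller constants and a running time governed by the database rather than its domain. Second, we do not know whether the slack η in Theorem 5.2 can be removed. Third, moments of the length say nothing when $\Phi_p$ is infinite, as for the median over an unbounded domain, and such queries call for a corresponding theory of quantiles.
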